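\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}

\title{Can four points recognize the Cauchy law?\\ A cross-ratio inequality and an estimator-free test of fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We exhibit a bounded function of the cross-ratio of four i.i.d.\ observations whose mean is nonnegative for every continuous law and zero exactly for the Cauchy laws. In particular, the distribution of the cross-ratio characterizes the Cauchy family. No such inequality exists for three observations. The mean dominates a constant times the cube of the Kolmogorov distance to the family, and the exponent is optimal. The resulting goodness-of-fit test needs no estimators and no tuning parameter. We find its limit null distribution explicitly and bound its error probability uniformly over all continuous alternatives.
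\end{abstract}

\section{Introduction}

This article is about recognizing a Cauchy sample without fitting a Cauchy law to it. Let $\mathrm C(\alpha,\beta)$ be the law with density $\beta/[\pi(\beta^2+(x-\alpha)^2)]$, and let $\mathcal C=\{\mathrm C(\alpha,\beta):\alpha\in\R,\ \beta>0\}$. Throughout, $X_1,X_2,\ldots$ are i.i.d.\ with a continuous, that is atomless, law $F$. The hypothesis of interest is
\[
H_0:\ F\in\mathcal C.
\]
The characteristic function tests in \cite{GH,MT} first standardize the data by estimators of $\alpha$ and $\beta$. So do the tests of Ebner, Eid and Klar \cite{EEK}, which rest on their characterization of $\mathrm C(0,1)$ by the Stein identity
\begin{equation}\label{stein}
\E\Big[\Big(it-\frac{2X_1}{1+X_1^2}\Big)e^{itX_1}\Big]=0,\qquad t\in\R.
\end{equation}
The estimator can decide the outcome. Against the normal law with $n=50$, the test $T_{n,5}$ has power $96\%$ with maximum likelihood and $0\%$ with median and interquartile range \cite[Tables 2 and 4]{EEK}. We therefore ask whether the parameters can be eliminated from \eqref{stein}, and how many observations the resulting characterization must involve.

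The family $\mathcal C$ is closed under the real M\"obius maps $x\mapsto(ax+b)/(cx+d)$, see \cite{McC}, and this singles it out among continuous location-scale families \cite{Kn}. Bol\'on and Paindaveine \cite{BP} recently constructed M\"obius invariant tests on spheres of any dimension and identified their limit laws. These tests still use the maximum likelihood estimator. The simplest invariant that involves no estimator is the cross-ratio, which we write as
\[
u(x_1,x_2,x_3,x_4)=2\,\frac{(x_1-x_3)(x_2-x_4)}{(x_1-x_2)(x_3-x_4)}-1,\qquad U=u(X_1,X_2,X_3,X_4).
\]
Martin \cite{Ma} computed its law under $H_0$, and \cite{MM} treats a complex analogue. To our knowledge, it has not been asked whether a non-Cauchy $F$ can produce the same law. It cannot, and a single expectation already decides the matter. Put
\begin{equation}\label{h}
h(u)=1+3(1-u^2)\Big(\frac u2\log\Big|\frac{u+1}{u-1}\Big|-1\Big),\qquad h(\pm1)=1.
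\end{equation}

\begin{theorem}\label{char}
We have $|h|\le2$, and every continuous law $F$ satisfies
\[
\Theta_F:=\E\,h(U)\ \ge\ 0,
\]
with equality if, and only if, $F\in\mathcal C$.
\end{theorem}

The proof is given in Appendix \ref{A1}.

\begin{remark}\label{origin}
The function $h$ arises from \eqref{stein} as follows. For every Cauchy law, the negative score $2(x-\alpha)/(\beta^2+(x-\alpha)^2)$ equals the principal value of $\E[2/(x-X_2)]$. Inserting this in \eqref{stein} and symmetrizing leads to the parameter-free expression
\[
\zeta_F(t)=\E\Big[ite^{itX_1}-\frac{e^{itX_1}-e^{itX_2}}{X_1-X_2}\Big].
\]
It vanishes exactly when a point drawn uniformly between $X_1$ and $X_2$ again has law $F$, which is Van Assche's characterization of $\mathcal C$ \cite{VA}. Let
\begin{equation}\label{Q}
Q_1(u)=\frac u2\log\Big|\frac{u+1}{u-1}\Big|-1,\qquad
Q_3(u)=\frac{5u^3-3u}{4}\log\Big|\frac{u+1}{u-1}\Big|-\frac52u^2+\frac23
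\end{equation}
be Legendre functions of the second kind. If $F$ has a density bounded by a multiple of a Cauchy density, then, as shown at the end of Appendix \ref{A1},
\begin{equation}\label{L2}
\int_{-\infty}^\infty|\zeta_F(t)|^2|t|^{-3}\dd t=\E\,Q_1(U).
\end{equation}
The kernel $Q_1$ is unbounded. Its singularities cancel in $h=\frac65(Q_1-Q_3)$, but $\Theta_F$ is then a \emph{difference} of two squared norms. The main step of our proof shows that this difference is a variance.
\end{remark}

\subsection{A test of fit without estimators}

Interchanging $x_1$ and $x_2$, or $x_3$ and $x_4$, changes the sign of $u$, and interchanging the two pairs leaves $u$ unchanged. Since $h$ is even, the symmetrization of $h(u(x_1,\ldots,x_4))$ is an average over three pairings,
\[
\Psi(x_1,\ldots,x_4)=\frac13\Big[h(u)+h\Big(\frac{3-u}{1+u}\Big)+h\Big(\frac{3+u}{1-u}\Big)\Big],\qquad u=u(x_1,\ldots,x_4).
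\]
For $n\ge4$ we reject $H_0$ for large values of
\[
S_n=4+n\binom n4^{-1}\sum_{i<j<k<l}\Psi(X_i,X_j,X_k,X_l).
\]
The summand $4$ makes the limit law positive. The statistic is M\"obius invariant, so its null distribution is free of $(\alpha,\beta)$. By Theorem \ref{char}, its mean $4+n\Theta_F$ is minimal exactly on $\mathcal C$, for every $n$. The next result shows that four is the least sample size at which this can happen.

\begin{theorem}\label{four}
\begin{enumerate}
\item[a)] For $n\ge4$ and $\tau\in(0,1)$ there is a M\"obius invariant randomized test whose rejection probability is $\tau$ under $H_0$ and exceeds $\tau$ under every continuous alternative. Under each such alternative it tends to $1$ as $n\to\infty$.
\item[b)] Let $g:\R^3\to\R$ be bounded and measurable. Suppose that $\E g(X_1,X_2,X_3)\ge0$ for all continuous $F$, with equality on $\mathcal C$. Then equality holds for all absolutely continuous $F$. In particular, no test with $n\le3$, invariant or not, has the first property in a).
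\end{enumerate}
\end{theorem}

\begin{proof}
a) We use Lehmann's blocking device \cite{Le}. For each of $\lfloor n/4\rfloor$ disjoint quadruples, toss a coin with success probability $\frac12+\frac14h(u)$. Unconditionally, the tosses are i.i.d.\ with success probability $\frac12+\frac14\Theta_F$. The one-sided binomial test of exact size $\tau$ has the stated properties.

b) Let $F_0,F_1$ be finite mixtures of Cauchy laws for which the mean of $g$ vanishes. The ratio of their densities is bounded away from $0$ and $\infty$. Hence $(1-s)F_0+sF_1$ is a continuous law for all $s$ in an open interval containing $[0,1]$. There the mean of $g$ is a nonnegative polynomial in $s$ of degree at most three. It has double zeros at $0$ and $1$, so it vanishes identically. By induction, the mean vanishes for all finite Cauchy mixtures. These are $L^1$-dense among the probability densities, because the Cauchy densities form an approximate identity. For the last claim, take $g$ to be the test function minus $\tau$.
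\end{proof}

Least sample sizes of this kind are studied for multinomial models in \cite{Mc}. Without any invariance, part a) would already follow from \cite{VA}, by integrating $|\zeta_F(t)|^2$ against $e^{-|t|}$. With M\"obius invariance and $n=4$, it amounts to an inequality like Theorem \ref{char}.

Section \ref{null} gives the limit null distribution of $S_n$. Section \ref{alt} contains a quantitative version of Theorem \ref{char} and its consequences for the power. Section \ref{out} lists open problems, and the longer proofs are collected in the appendix.

\section{The limit null distribution}\label{null}

The eigenvalues that govern the statistics in \cite{EEK} are left undetermined there. For $S_n$ they are rational numbers.

\begin{theorem}\label{limit}
Let $\mathcal E_2,\mathcal E_3,\ldots$ be i.i.d.\ standard exponential. Under $H_0$, as $n\to\infty$,
\[
S_n\overset{\mathcal D}{\longrightarrow}\sum_{j=2}^\infty\frac{24(j-1)}{(j+1)(j+2)(j+3)}\,\mathcal E_j .
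\]
\end{theorem}

For the proof see Appendix \ref{A2}. The weights equal $24\big(\frac3{j+2}-\frac1{j+1}-\frac2{j+3}\big)$ and begin with $\frac25,\frac25,\frac{12}{35},\frac27$. Summing them and their squares shows that the limit has mean $4$ and variance $1344\pi^2-13264\approx0.748$.

\section{Stability and behaviour under alternatives}\label{alt}

We measure the distance from the hypothesis by
\[
d(F)=\inf_{F_0\in\mathcal C}\ \sup_{I}|F(I)-F_0(I)|,
\]
where $I$ runs through all intervals. This quantity is M\"obius invariant. It lies between the Kolmogorov distance from $F$ to $\mathcal C$ and twice that distance.

\begin{theorem}\label{stab}
There is an absolute constant $c>0$ such that
\[
\Theta_F\ge c\,d(F)^3
\]
for all continuous $F$. The statement is false for every exponent smaller than $3$.
\end{theorem}

This is proved in Appendix \ref{A3}. The function $h$ has bounded variation, by \eqref{series} below. Hence, if the law of $U$ is within Kolmogorov distance $\varepsilon$ of its null law, then $d(F)=O(\varepsilon^{1/3})$.

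Let $c_{n,\tau}$ be the $(1-\tau)$-quantile of $S_n$ under $H_0$. Put $\psi_F(x)=\E\Psi(x,X_2,X_3,X_4)-\Theta_F$ and $v_F=\E\psi_F^2(X_1)$.

\begin{theorem}\label{power}
For every continuous $F$ we have $v_F\le\frac{11}2\Theta_F$ and
\[
\sqrt n\,(S_n/n-\Theta_F)\overset{\mathcal D}{\longrightarrow}\mathrm N(0,16v_F).
\]
Moreover, there is a constant $C_\tau$, depending only on $\tau$, such that for all $n\ge4$ and all continuous $F\notin\mathcal C$,
\[
\PP(S_n\le c_{n,\tau})\le\frac{C_\tau}{n\,d(F)^3}.
\]
\end{theorem}

\begin{proof}
Since $|\psi_F|\le4$, the measure $(1-\psi_F/11)\dd F$ is a continuous law. Apply Theorem \ref{char} to it and expand the fourfold product. The linear terms sum to $-4v_F/11$. Each of the eleven terms of higher order is at most $2(\E|\psi_F(X_1)|/11)^2\le 2v_F/121$. Thus $0\le\Theta_F-2v_F/11$.

The normal limit is the central limit theorem for $U$-statistics \cite[Section 5.5.1]{Se}. Hoeffding's variance formula \cite[Section 5.2.1]{Se} gives, with an absolute constant $C$,
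\[
\Var S_n\le16nv_F+C\le88\,n\Theta_F+C.
\]
Under $H_0$ this shows that $c^*=1+\sup_n|c_{n,\tau}|$ is finite. If $n\Theta_F\ge2c^*$, Chebyshev's inequality bounds the probability in question by $4(88n\Theta_F+C)/(n\Theta_F)^2$. Otherwise it is trivially at most $2c^*/(n\Theta_F)$. Now use Theorem \ref{stab}.
\end{proof}

So the test is uniformly consistent against all continuous laws whose Kolmogorov distance from $\mathcal C$ is of larger order than $n^{-1/3}$. No assumption on moments, densities or quantiles is needed.

\section{Outlook}\label{out}

Several questions remain. The constant in Theorem \ref{stab} comes from a compactness argument and is not explicit. The unbiased test in Theorem \ref{four} is randomized, and we do not know whether the test based on $S_n$ is itself unbiased. Direct evaluation of $S_n$ takes order $n^4$ operations, and we have not compared its power with that of other tests by simulation. Finally, it is natural to look for a four-point inequality for the spherical Cauchy laws of \cite{BP} in higher dimensions, where our use of holomorphic functions has no obvious counterpart.

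\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{char}}\label{A1}

Expanding the logarithm in \eqref{h} gives
\begin{equation}\label{series}
h(u)=\begin{cases}
-2+6u^2-6\sum_{j\ge1}\dfrac{u^{2j+2}}{4j^2-1},&|u|\le1,\\[2mm]
6\sum_{j\ge1}\dfrac{u^{-2j}}{(2j+1)(2j+3)},&|u|\ge1.
\end{cases}
\end{equation}
The first expression lies between $-2+6u^2-3u^4$ and $-2+6u^2-2u^4$, and the second lies in $(0,1]$. So $|h|\le2$, the function $h$ is continuous, and $h(\pm\infty)=0$.

We pass to the unit circle $\T$ by $W_j=(X_j-i)/(X_j+i)$, which does not change $U$. Continuous laws $F$ correspond to atomless laws $\mu$ on $\T$, and we write $\Theta(\mu)=\Theta_F$. Let $W\sim\mu$ and $m_j=\E\overline W^{\,j}$. The Cauchy laws correspond to the Poisson laws $\sigma_b$, $|b|<1$. These have density $(1-|b|^2)/|w-b|^2$ with respect to the uniform law $\sigma=\sigma_0$, and moments $m_j=\bar b^{\,j}$.

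Put $\rho(z)=(1-|z|^2)/2$ on the unit disc $\D$ and $\rho(z)=\operatorname{Im}z$ on the upper half-plane $\HH$. On either domain, with area measure $A$, let
\[
\langle f,g\rangle_{(k)}=\int f\,\bar g\,\rho^{2k-2}\dd A,\qquad \|g\|_{(k)}^2=\langle g,g\rangle_{(k)}.
\]
A M\"obius map $\gamma$ of one such domain onto another satisfies $\rho\circ\gamma=|\gamma'|\rho$. Hence $g\mapsto(g\circ\gamma)(\gamma')^k$ preserves $\langle\cdot,\cdot\rangle_{(k)}$. For boundary points $x,y$ put
\[
a_x(z)=\frac1{z-x},\qquad a_\infty=0,\qquad J_{x,y}=a_x-a_y.
\]
As $J_{x,y}$ is the logarithmic derivative of $(z-x)/(z-y)$, we have $(J_{\gamma x,\gamma y}\circ\gamma)\gamma'=J_{x,y}$. Moving $z$ to $0\in\D$ shows that $\rho|J_{x,y}|\le1$.

The case $k=2$ of the next lemma is the integral behind Riera's formula for the Weil--Petersson product \cite{Ri}. We include a proof covering both cases.

\begin{lemma}\label{riera}
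Let $x_1,\ldots,x_4\in\T$ be distinct and $u=u(x_1,\ldots,x_4)$. Then
\[
\operatorname{Re}\langle J_{x_1,x_2}^2,J_{x_3,x_4}^2\rangle_{(2)}=\pi Q_1(u),\qquad
\operatorname{Re}\langle J_{x_1,x_2}^4,J_{x_3,x_4}^4\rangle_{(4)}=\frac{5\pi}8Q_3(u).
\]
\end{lemma}

\begin{proof}
Both sides are invariant under M\"obius maps and under interchanging $x_1$ and $x_2$. So we may work in $\HH$ with $(x_1,\ldots,x_4)=(-u-1,-u+1,0,\infty)$. For $k\in\{2,4\}$ the integrand is bounded and is $O(|z|^{-k-2})$ at infinity. In polar coordinates the inner product equals
\[
\int_0^\pi\sin^{2k-2}\theta\ \bigg[\int_0^{e^{i\theta}\infty}\frac{2^kz^{k-1}\dd z}{((z+u)^2-1)^k}\bigg]\dd\theta .
\]
By Cauchy's theorem the bracket does not depend on $\theta$. Call it $I_k(u)$. Taking $\theta=\pi/2$ shows that $I_k$ extends holomorphically to the plane without the two half-lines $\pm1-i[0,\infty)$. For $u>1$ we may take $\theta=0$ and substitute $z=\sqrt{u^2-1}\,e^s$. This gives
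\[
I_k(u)=\int_{-\infty}^\infty\big(u+\sqrt{u^2-1}\cosh s\big)^{-k}\dd s=2Q_{k-1}(u),
\]
by Heine's integral \cite[Chapter 15]{WW}. By analytic continuation the formula persists, with a branch of $\log\frac{u+1}{u-1}$ in \eqref{Q}. Hence $\operatorname{Re}I_k(u)=2Q_{k-1}(u)$ for all real $u\ne\pm1$. Finally, $\int_0^\pi\sin^2\theta\dd\theta=\pi/2$ and $\int_0^\pi\sin^6\theta\dd\theta=5\pi/16$.
\end{proof}

\begin{lemma}\label{iso}
Let $g$ be holomorphic on $\D$ with $\|g\|_{(2)}<\infty$. For $x\in\T$ put
\[
L_xg=g''+10a_xg'+20a_x^2g.
\]
Then $\|L_xg\|_{(4)}^2=\frac{45}2\|g\|_{(2)}^2$.
\end{lemma}

\begin{proof}
The map $\gamma(w)=x(w-i)/(w+i)$ sends $\HH$ onto $\D$ and satisfies $\gamma''=2(a_x\circ\gamma)(\gamma')^2$. Therefore
\[
\big[(g\circ\gamma)(\gamma')^k\big]'=\big[(g'+2ka_xg)\circ\gamma\big](\gamma')^{k+1}.
\]
Let $f=(g\circ\gamma)(\gamma')^2$. Using this rule with $k=2$ and then with $k=3$, together with $a_x'=-a_x^2$, we get $f''=(L_xg\circ\gamma)(\gamma')^4$. It remains to compare $\|f''\|_{(4)}$ and $\|f\|_{(2)}$ on $\HH$. By the Paley--Wiener theorem for Bergman spaces \cite{DGM}, finiteness of $\|f\|_{(2)}$ implies $f(w)=\int_0^\infty e^{itw}\phi(t)\dd t$ for some $\phi$ with $\int_0^\infty|\phi|^2t^{-3}\dd t<\infty$. Plancherel's theorem on horizontal lines gives
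\begin{equation}\label{PW}
\|f\|_{(2)}^2=2\pi\int_0^\infty|\phi(t)|^2\frac{2!}{(2t)^3}\dd t,\qquad
\|f''\|_{(4)}^2=2\pi\int_0^\infty t^4|\phi(t)|^2\frac{6!}{(2t)^7}\dd t .
\end{equation}
The second integral is $45/2$ times the first.
\end{proof}

Now let $\mu$ be any law on $\T$. On $\D$ define
\[
G(z)=\E a_W(z)=-\sum_{j\ge1}m_jz^{j-1},\qquad q_k=\E J_{W_1,W_2}^k .
\]
From $\E a_W^2=-G'$, $\E a_W^3=G''/2$ and $\E a_W^4=-G'''/6$ we obtain
\begin{equation}\label{qk}
q_2=-2(G'+G^2),\qquad q_4=-\tfrac13\big(G'''+12GG''-18G'^2\big).
\end{equation}
In $\E L_Wq_2=q_2''+10Gq_2'-20G'q_2$ the terms $G^2G'$ cancel, and what remains is the key identity
\begin{equation}\label{key}
\E L_Wq_2=-2\big(G'''+12GG''-18G'^2\big)=6q_4 .
\end{equation}
With $\Var Y=\E|Y-\E Y|^2$ for complex $Y$, put
\[
\Lambda(\mu)=\int_\D\Var\big(L_Wq_2(z)\big)\,\rho(z)^6\dd A(z)\in[0,\infty].
\]
Weak convergence of laws implies pointwise convergence of the integrand. By Fatou's lemma, $\Lambda$ is weakly lower semicontinuous.

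Suppose first that $\mu$ has a $\sigma$-density bounded by $M$. Then $\E|J_{W_1,W_2}|^2\le2\E|a_W|^2\le M/\rho$, and so $\E(\rho|J_{W_1,W_2}|)^k\le M\rho$ for $k=2,4$. Hence
\[
\E\int_\D|J_{W_1,W_2}|^k|J_{W_3,W_4}|^k\rho^{2k-2}\dd A\le\pi M^2 .
\]
Fubini's theorem and Lemma \ref{riera} yield
\begin{equation}\label{norms}
\|q_2\|_{(2)}^2=\pi\,\E Q_1(U),\qquad\|q_4\|_{(4)}^2=\frac{5\pi}8\,\E Q_3(U),
\end{equation}
and both are finite. By Lemma \ref{iso}, \eqref{key} and $h=\frac65(Q_1-Q_3)$,
\begin{equation}\label{ident}
\Lambda(\mu)=\frac{45}2\|q_2\|_{(2)}^2-36\|q_4\|_{(4)}^2=\frac{45\pi}2\,\E\big[Q_1(U)-Q_3(U)\big]=\frac{75\pi}4\,\Theta(\mu).
\end{equation}

Next let $\mu$ be atomless. The convolutions $\mu*\sigma_r$ on $\T$ have bounded densities and converge weakly to $\mu$ as $r\uparrow1$. The function $h\circ u$ is bounded and is continuous at quadruples of distinct points, so $\Theta(\mu*\sigma_r)\to\Theta(\mu)$. Lower semicontinuity gives
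\begin{equation}\label{lower}
0\le\Lambda(\mu)\le\frac{75\pi}4\,\Theta(\mu),
\end{equation}
which proves the inequality.

If $\mu$ is a Poisson law, then $G=-m_1/(1-m_1z)$. Thus $q_2=0$, and $\Theta(\mu)=0$ by \eqref{ident}. The converse follows from \eqref{lower} and the next lemma.

\begin{lemma}\label{rigid}
If the support of $\mu$ has at least three points and $\Lambda(\mu)=0$, then $\mu$ is a Poisson law.
\end{lemma}

\begin{proof}
For almost every $z$, the function $x\mapsto L_xq_2(z)$ is constant on the support. It is a polynomial of degree at most two in $a_x(z)$, and $a_x(z)$ takes at least three values there. So the quadratic coefficient $20q_2(z)$ vanishes. Hence $G'=-G^2$, with $G(0)=-m_1$. This gives $G=-m_1/(1-m_1z)$, that is, $m_j=m_1^j$ for all $j$. As $\mu$ is not a point mass, $|m_1|<1$.
\end{proof}

This completes the proof of Theorem \ref{char}. To verify \eqref{L2}, form $q_2$ on $\HH$ from $X_1,X_2$. Since $a_x(z)=-i\int_0^\infty e^{it(z-x)}\dd t$, we have $q_2(z)=-2i\int_0^\infty e^{itz}\zeta_F(-t)\dd t$. Now combine \eqref{PW} and \eqref{norms}.\hfill$\square$

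\subsection{Proof of Theorem \ref{limit}}\label{A2}

We may take $\mu=\sigma$. The kernel $\Psi_2(w,w')=\E\Psi(w,w',W_3,W_4)$ is bounded, real, symmetric and rotation invariant. So, in $L^2$,
\[
\Psi_2(w,w')=\sum_{j\in\mathbb Z}\lambda_{|j|}(w/w')^j,\qquad\lambda_0=\Theta(\sigma)=0 .
\]
In particular, the first projection of $\Psi$ vanishes. Expanding the product measure shows that a law $\nu$ with $\sigma$-density $1+g$ and moments $m_j$ satisfies
\begin{equation}\label{expand}
\Theta(\nu)=12\sum_{j\ge1}\lambda_j|m_j|^2+O\big(\|g\|_{L^1(\sigma)}^3\big).
\end{equation}
Fix $j\ge1$ and take $g(e^{i\theta})=2\varepsilon\cos j\theta$. Then $G=-\varepsilon z^{j-1}$, and \eqref{qk} gives, uniformly on $\D$,
\[
q_2=2\varepsilon(j-1)z^{j-2}+O(\varepsilon^2),\qquad q_4=\tfrac13\varepsilon(j-1)(j-2)(j-3)z^{j-4}+O(\varepsilon^2).
\]
Terms with coefficient zero are omitted here. Since $\|z^l\|_{(k)}^2=\pi4^{1-k}\,l!\,(2k-2)!/(l+2k-1)!$, we get from \eqref{norms}
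\begin{align*}
\Theta(\nu)&=\frac65\cdot\frac{2\varepsilon^2(j-1)}{j(j+1)}\Big[1-\frac{(j-2)(j-3)}{(j+2)(j+3)}\Big]+O(\varepsilon^3)\\
&=\frac{24(j-1)\,\varepsilon^2}{(j+1)(j+2)(j+3)}+O(\varepsilon^3).
\end{align*}
Comparison with \eqref{expand} shows that $12\lambda_j$ is the $j$th weight in the theorem. Each $\lambda_j$ belongs to the two eigenfunctions $\cos j\theta$ and $\sin j\theta$. The limit theorem for degenerate $U$-statistics \cite[Section 5.5.2]{Se} now gives
\[
S_n-4\overset{\mathcal D}{\longrightarrow}\binom42\sum_{j\ge1}\lambda_j(2\mathcal E_j-2).
\]
The claim follows from $\lambda_1=0$ and $\sum_j12\lambda_j=4$.\hfill$\square$

\subsection{Proof of Theorem \ref{stab}}\label{A3}

For laws on $\T$ let $D(\mu,\nu)$ be the supremum of $|\mu(I)-\nu(I)|$ over arcs $I$, so that $d(F)=d(\mu):=\inf_bD(\mu,\sigma_b)$. Both $\Theta$ and $d$ are invariant under all M\"obius maps that preserve $\T$. The letter $c$ denotes positive absolute constants.

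\medskip\noindent
\emph{Step 1. If $\mu_n$ are atomless and $\Theta(\mu_n)\to0$, then suitable M\"obius images of a subsequence have $m_1=0$ and converge weakly to $\sigma$.}

As a function of $u$, the kernel $\Psi$ tends to $2/3$ at $\pm1$ and at $\pm\infty$. So $K=\{u:\Psi\le1/3\}$ is a compact subset of $\R\setminus\{\pm1\}$. Since $\Theta\ge\frac13-\frac73\PP(U\in K)$, we have $\PP(U\in K)\ge1/8$ under $\mu_n$ for large $n$.

For distinct $w_1,\ldots,w_4\in\T$, let $\gamma_j$ be the M\"obius map that sends the three points other than $w_j$, in the order of their indices, to $1,i,-1$. The points $\gamma_4w_j$ and the maps $\gamma_4\gamma_j^{-1}$ depend only on $u(w_1,\ldots,w_4)$, and they do so continuously. By compactness there are $\eta>0$ and a partition of $\T$ into $N$ arcs with two properties, valid whenever $u\in K$. The four points $\gamma_4w_j$ have mutual distances at least $3\eta$. Each $\gamma_4\gamma_j^{-1}$ maps each arc of the partition to a set of diameter at most $\eta$.

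Apply this to $W_1,\ldots,W_4\sim\mu_n$. Let $B_j$ be the preimage under $\gamma_j$ of the arc containing $\gamma_jW_j$. Conditioning on the other three points gives $\PP\big(\mu_n(B_j)<1/(40N)\big)\le1/40$. Since $1/8>4/40$, there is a quadruple with $u\in K$ and $\mu_n(B_j)\ge1/(40N)$ for all $j$. Replace $\mu_n$ by its image under the corresponding $\gamma_4$. This law puts mass at least $1/(40N)$ within distance $\eta$ of each of four $3\eta$-separated points. A subsequential weak limit $\mu$ therefore has at least four points in its support. By \eqref{lower} and lower semicontinuity, $\Lambda(\mu)=0$. By Lemma \ref{rigid}, $\mu$ is a Poisson law.

Every atomless law on $\T$ has a conformal barycentre \cite{DE}. That is, there are $b_n\in\D$ with $\int(w-b_n)/(1-\bar b_nw)\dd\mu_n(w)=0$. Pass to a subsequence with $b_n\to b$. If $|b|=1$, the integrands have modulus one and tend to $-b$ locally uniformly on $\T\setminus\{b\}$. This is impossible, since $\mu$ has no atom. So $|b|<1$, and the images of $\mu_n$ under these maps converge to a Poisson law with $m_1=0$, which is $\sigma$.

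\medskip\noindent
\emph{Step 2. If $m_1=0$ and $\delta=D(\mu,\sigma)>0$ is small enough, then $\Lambda(\mu)\ge c\delta^3$.}

Let $r=1-64\delta\ge1/2$, $|z|<r$ and $y=1-|z|$. We claim that
\begin{equation}\label{varlow}
\Var\big(L_Wq_2(z)\big)\ge c\,|q_2(z)|^2y^{-3}.
\end{equation}
We may assume $q_2(z)\ne0$. Then the left side equals
\[
400\,|q_2(z)|^2\,\E\big|(a_W(z)-s_1)(a_W(z)-s_2)\big|^2
\]
for some $s_1,s_2\in\mathbb C$. Take an arc of length $y$ starting at a point of $\T$ nearest to $z$. Cut it into five equal parts and keep the first, third and fifth. Each has $\mu$-mass at least $y/(10\pi)-\delta\ge y/64$. On these parts $|z-w|\le2y$, and points $w,w'$ in different parts satisfy $|w-w'|\ge y/10$. Hence $|a_w(z)-a_{w'}(z)|\ge1/(40y)$. On at least one of the three parts, therefore, $a_w(z)$ stays at distance at least $1/(80y)$ from both $s_1$ and $s_2$. This proves \eqref{varlow}.

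Put $\|g\|_*^2=\int_{|z|<r}|g|^2(r^2-|z|^2)^3\dd A$. Since $y/2\le\rho\le y$, we obtain from \eqref{varlow} and \eqref{qk}
\[
\Lambda(\mu)\ge c\,\|G'+G^2\|_*^2 .
\]
Integration by parts in $G(z)=\int a_w(z)\dd(\mu-\sigma)(w)$ gives
\[
|G(z)|\le\delta\int_0^{2\pi}|z-e^{i\theta}|^{-2}\dd\theta=\frac{2\pi\delta}{1-|z|^2}.
\]
Using this bound, $m_1=0$ and the orthogonality of monomials, we find
\begin{align*}
\|G^2\|_*^2&\le4\pi^2\delta^2\int_{|z|<r}|G|^2(r^2-|z|^2)\dd A=4\pi^3\delta^2\sum_{j\ge2}\frac{r^{2j+2}|m_j|^2}{j(j+1)},\\
\|G'\|_*^2&=6\pi\sum_{j\ge2}\frac{(j-1)\,r^{2j+4}|m_j|^2}{j(j+1)(j+2)} .
\end{align*}
Both sums are comparable to $\Sigma=\sum_{j\ge2}r^{2j}|m_j|^2/j^2$, with absolute constants. For small $\delta$ it follows that $\|G^2\|_*\le\frac12\|G'\|_*$, and hence $\Lambda(\mu)\ge c\Sigma$.

The Erd\H{o}s--Tur\'an inequality \cite{ET} states that, with an absolute constant $C_0$,
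\[
\delta\le C_0\Big(\frac1k+\sum_{j=1}^k\frac{|m_j|}j\Big)\qquad\text{for all }k\ge1.
\]
Take $k=\lceil2C_0/\delta\rceil$, so that $r^{2k}\ge c$. By the Cauchy--Schwarz inequality, $\delta^2/(4C_0^2)\le kr^{-2k}\Sigma$. Thus $\Sigma\ge c\delta^3$.

\medskip\noindent
\emph{Step 3. The inequality.}

If it fails, there are atomless $\mu_n$ with $d(\mu_n)>0$ and $\Theta(\mu_n)/d(\mu_n)^3\to0$. As $d\le1$, we have $\Theta(\mu_n)\to0$. By Step 1 we may assume that $m_1(\mu_n)=0$ and $\mu_n\to\sigma$ weakly. Then $D(\mu_n,\sigma)\to0$, because $\sigma$ is atomless. Step 2 and \eqref{lower} give $\Theta(\mu_n)\ge cD(\mu_n,\sigma)^3\ge c\,d(\mu_n)^3$ for large $n$, a contradiction.

\medskip\noindent
\emph{Step 4. The exponent.}

Let $I,I'$ be adjacent arcs of $\sigma$-mass $\ell$, and let $\mu_\ell$ have $\sigma$-density $1+g$ with $g=\mathbf 1_{I'}-\mathbf 1_I$. One primitive of $g$ is $O(\ell)$ and vanishes outside $I\cup I'$. Parseval's identity gives $\sum_j|m_j|^2/j^2=O(\ell^3)$. Since $\lambda_j=O(j^{-2})$, \eqref{expand} shows that $\Theta(\mu_\ell)=O(\ell^3)$.

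On the other hand, $d(\mu_\ell)\ge\ell/2$ for small $\ell$. Indeed, suppose $D(\mu_\ell,\sigma_b)<\ell/2$. Then $D(\sigma_b,\sigma)<2\ell$, so $|b|=|\int w\dd(\sigma_b-\sigma)|=O(\ell)$ and $\sigma_b(I)\ge\ell/2$. This contradicts $\mu_\ell(I)=0$. Hence no exponent below $3$ is possible.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{BP} D. Bol\'on and D. Paindaveine. M\"obius-invariant goodness-of-fit tests for the spherical Cauchy model. arXiv:2607.24376, 2026.
\bibitem{DE} A. Douady and C. J. Earle. Conformally natural extension of homeomorphisms of the circle. \emph{Acta Math.}, 157:23--48, 1986.
\bibitem{DGM} P. Duren, E. A. Gallardo-Guti\'errez and A. Montes-Rodr\'iguez. A Paley--Wiener theorem for Bergman spaces with application to invariant subspaces. \emph{Bull. London Math. Soc.}, 39:459--466, 2007.
\bibitem{EEK} B. Ebner, L. Eid and B. Klar. Cauchy or not Cauchy? New goodness-of-fit tests for the Cauchy distribution. arXiv:2106.13073, 2021.
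\bibitem{ET} P. Erd\H{o}s and P. Tur\'an. On a problem in the theory of uniform distribution I, II. \emph{Indag. Math.}, 10, 1948.
\bibitem{GH} N. G\"urtler and N. Henze. Goodness-of-fit tests for the Cauchy distribution based on the empirical characteristic function. \emph{Ann. Inst. Statist. Math.}, 52:267--286, 2000.
\bibitem{Kn} F. B. Knight. A characterization of the Cauchy type. \emph{Proc. Amer. Math. Soc.}, 55:130--135, 1976.
\bibitem{Le} E. L. Lehmann. Consistency and unbiasedness of certain nonparametric tests. \emph{Ann. Math. Statist.}, 22:165--179, 1951.
\bibitem{MM} T. Marshall and G. Martin. Random complex cross ratios. arXiv:2611.07670, 2026.
\bibitem{Ma} G. J. Martin. Random ideal hyperbolic quadrilaterals, the cross ratio distribution and punctured tori. arXiv:1807.06202, 2018.
\bibitem{MT} M. Matsui and A. Takemura. Empirical characteristic function approach to goodness-of-fit tests for the Cauchy distribution with parameters estimated by MLE or EISE. \emph{Ann. Inst. Statist. Math.}, 57:183--199, 2005.
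\bibitem{Mc} A. McCormack. On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259, 2025.
\bibitem{McC} P. McCullagh. M\"obius transformation and Cauchy parameter estimation. \emph{Ann. Statist.}, 24:787--808, 1996.
\bibitem{Ri} G. Riera. A formula for the Weil--Petersson product of quadratic differentials. \emph{J. Anal. Math.}, 95:105--120, 2005.
\bibitem{Se} R. J. Serfling. \emph{Approximation Theorems of Mathematical Statistics}. Wiley, 1980.
\bibitem{VA} W. Van Assche. A random variable uniformly distributed between two independent random variables. \emph{Sankhy\=a Ser. A}, 49:207--211, 1987.
\bibitem{WW} E. T. Whittaker and G. N. Watson. \emph{A Course of Modern Analysis}. Cambridge University Press, 4th edition, 1927.
\end{thebibliography}

\end{document}
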